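# Globally Convergent Reconstruction Below the Diffraction Limit for Nonlinear Diffractive Imaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonlinear scattering models are widely used in imaging, and it has long been debated whether they resolve details that linear models lose. We prove that they do for typical weakly scattering objects, using a method that needs no initial guess. Consider an object of $n^3$ voxels, whose size is any fixed fraction of the wavelength, and scalar far-field data in any fixed band of frequencies. For all but a vanishing fraction of the objects with contrast at most $n^{-\tau}$, $\tau>2$, a staged Gauss–Newton iteration started at zero converges geometrically to the true object. Each step is a linear program of polynomial size, and noise is amplified only polynomially in $n$. Under the first Born model, the same objects cannot be recovered below the diffraction limit even from exponentially accurate data.

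## I. Introduction

Diffractive imaging seeks the permittivity of an object from the waves that it scatters. In the first Born approximation, far-field measurements with wavenumber at most $k$ sample the Fourier transform of the object in a ball of radius $2k$. Voxels smaller than a quarter of a wavelength therefore cannot be resolved stably. Multiple scattering mixes higher spatial frequencies into the data, but it also makes the inverse problem nonconvex.

Ma, Mansour, Liu, Boufounos, and Kamilov [1] fit the full Lippmann–Schwinger model over a bounded convex set and prove that their method, CISOR, approaches stationarity. Two questions remain. Can a nonlinear method be guaranteed to find the object itself? Can it find details that are absent from the linear model?

We answer both questions affirmatively for large, weakly scattering objects. Double scattering pairs a spatial frequency just outside the known region with one inside it. The part of the object that is already known then acts as a structured illumination for the next shell of frequencies. A typical object is rough enough for this to work everywhere and on every shell.

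### A. Contributions

- We give an iteration that converges from zero to the true object, at any fixed subwavelength voxel size, for all but a vanishing fraction of objects. It uses no known background, reference scatterer, or sparsity.
- We prove global Lipschitz stability at these objects, with a polynomial constant. The estimate covers every voxel and every competing object in the constraint set.
- We show that the Born model fails at the same task, and that an exceptional set is unavoidable in the nonlinear model.

### B. Related Work

Super-resolution by nonlinear inversion was reported by Chen and Chew [2]. Simonetti [3] attributed such effects to multiple scattering, and de Rosny and Prada [4] disputed his interpretation. Markel [5] noted the lack of a mathematical theory and drew pessimistic conclusions from model problems.

Worst-case inverse problems of this kind are exponentially unstable [6], even with an interval of energies [7]. Kow, Salo, and Zou [8] quantify the number of stable features in the linearized problem. Lipschitz stability holds for piecewise constant media, but its constant grows exponentially in a power of the number of pieces [9]. The globally convergent method of [10] searches a net of the admissible set for its initial guess. The inverse Born series [11] stays in the range of the regularized linear inverse. To our knowledge, no published result recovers typical objects below the diffraction limit with polynomial stability.

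Several ideas below have precedents. Gauss–Newton inversion is the distorted Born method [12], and continuation in the probing frequency is due to Chen [13]. Our continuation takes place in the spectrum of the object, with the data fixed. Quadratic integrals over circles occur in the $\bar\partial$ approach to scattering [14]. Extending a spectrum outward through pairwise products recalls ptychography [15].

## II. Problem Formulation

Choose the unit of length so that the wavenumbers fill $I=[k_0,1]$, where $0<k_0<1$. The diffraction limit then corresponds to the voxel size $\pi/2$. Fix any $h\in(0,\pi/2)$ and divide $\Omega=[0,nh]^3$ into $N=n^3$ voxels with centers $r_a$. We identify vectors in $\mathbb R^N$ with functions that are constant on voxels and vanish outside $\Omega$.

The permittivity contrast is $tf$, independent of frequency, where
$$f\in\mathcal C=[-1,1]^N,\qquad t=n^{-\tau},\qquad \tau>2 .$$
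Thus the classical sufficient condition $t\,(k\operatorname{diam}\Omega)^2\ll1$ for convergence of the Born series holds with a power to spare.

Let $G_k$ be convolution with $e^{ik|r|}/(4\pi|r|)$. For $\theta,\omega\in S^2$, the total field and the normalized far field are
$$u_\omega=e^{ik\omega\cdot r}+k^2G_k(tfu_\omega),\qquad
\mathcal Z(f)(k,\theta,\omega)=t\int e^{-ik\theta\cdot r}fu_\omega\,dr .$$
We observe $Y=\mathcal Z(f)+e$, where $e\in L^2(I\times S^2\times S^2)$ is arbitrary. Differentiating and using the symmetry of $G_k$ gives
$$\mathcal Z'(x)g=t\int g\,u_{-\theta}u_\omega\,dr, \tag{1}$$
where the fields are those of the object $x$.

We write $\|\cdot\|$ for the supremum norm of a function, $\|\cdot\|_2$ for $L^2$ norms, and $B_\rho$ for the ball of radius $\rho$ about zero. A cutoff is smooth and compactly supported. For a frequency cutoff $\psi$, we abbreviate the Fourier multiplier $\psi(D)g$ to $\psi g$. Constants $c,C$ may depend on $h,k_0,\tau$ and on fixed cutoffs, but not on $n$, which is always large. Set
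$$J=(\log n)^{3/4},\qquad \gamma=\min\{(\tau-2)/4,\;1/2\}.$$
The notation $O(J^{-\infty})$ means $O(J^{-q})$ for every $q$.

## III. Proposed Method

### A. Circular Tests

Write $k\theta=P+\xi/2$ and $k\omega=P-\xi/2$, so that $P\perp\xi$. Near a point $\xi_0\ne0$, choose a smooth orthonormal frame $\mathsf e_1,\mathsf e_2$ of $\xi^\perp$ and put
$$P=|\xi|(z_1\mathsf e_1+z_2\mathsf e_2),\qquad Q=\eta\cdot(\eta-\xi),\qquad
w(\xi,\eta)=\frac{2|\xi|}{Q}(\eta\cdot\mathsf e_1,\ \eta\cdot\mathsf e_2).$$
Then $(\xi,z)$ are local coordinates for the data, and
$$k^2=|\xi|^2(z\cdot z+\tfrac14),\qquad |\eta+k\omega|^2-k^2=Q\,(1+z\cdot w). \tag{2}$$

Double scattering integrates $\hat f(\eta)\hat f(\xi-\eta)$ against the reciprocal of the last expression. Its dependence on $z$ therefore encodes moments of $w$. The level sets of $w$ are circles through $0$ and $\xi$, and our tests isolate families of these circles.

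Fix $k_*\in(k_0,1)$ and $s_0\in(0,k_*)$ with $2k_*+10s_0<2$, and put $\rho_0=2k_*+8s_0$. Let $\Theta(\eta)$ be smooth, zero on $B_{2k_*+4s_0}$, and one outside $B_{2k_*+5s_0}$. A *window* is a function $\phi\in C_c^\infty(U\times\mathbb R^2)$, where $U$ is a sufficiently small ball about a point $\xi_0$ with $0<|\xi_0|\le s_0$.

For a symbol $M(\xi,\eta)$, define
$$\mathrm{Op}_M(u,v)(r)=(2\pi)^{-6}\iint e^{ir\cdot\xi}M(\xi,\eta)\hat u(\eta)\hat v(\xi-\eta)\,d\eta\,d\xi,$$
and let $\mathrm{Sym}_M(u,v)=\mathrm{Op}_M(u,v)+\mathrm{Op}_M(v,u)$. For $y\in\mathbb R^2$, set
$$\Lambda_{\phi,y}=\mathrm{Sym}_M,\qquad M=\phi(\xi,w)\,e^{iJy\cdot w}\,\Theta/Q. \tag{3}$$
The first proposition extracts these forms from the exact Jacobian.

**Proposition 1.** Let $\Psi_0$ be a radial cutoff supported in $B_2$ and equal to one on $B_{\rho_0}$. There is a finite tuple $L$ of weighted frequency cutoffs with
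$$n^{2+\gamma}\|\Psi_0g\|\le\|Lg\|\le Cn^{2+\gamma}\|g\|,$$
and there are explicit linear maps $\mathcal B$ and $\mathcal E_{\phi,y}$ on the data, with the following properties. Put $\|g\|_+=\|g\|+\|Lg\|$. For each window $\phi$, uniformly in bounded $y$, in $x\in\mathcal C$, and in $g\in\mathbb R^N$,
$$\|\mathcal B\mathcal Z'(x)g-Lg\|\le n^{-\gamma}\|g\|_+, \tag{4}$$
$$\|\mathcal E_{\phi,y}\mathcal Z'(x)g-\Lambda_{\phi,y}(x,g)\|\le O(J^{-\infty})\|g\|_+, \tag{5}$$
$$\|\mathcal Be\|+\|\mathcal E_{\phi,y}e\|\le n^{o(1)}t^{-2}\|e\|_2. \tag{6}$$

*Proof.* See Appendix B.

The second proposition shows that, for most objects, these forms carry information from each frequency shell to the next.

**Proposition 2.** There are radial cutoffs $\Psi_0,\dots,\Psi_m$, independent of $n$, such that $\Psi_0$ is as above, $\Psi_{i+1}=1$ on $\operatorname{supp}\Psi_i$, and $\|g\|\le C\|\Psi_mg\|$ on $\mathbb R^N$.

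For every $p$, there are also finite sets of windows $\mathcal S_1,\dots,\mathcal S_m$, a constant $C_0$, and sets $\mathcal G_n\subset\mathcal C$ of relative volume at least $1-e^{-c(\log n)^{9/8}}$, such that
$$\Lambda_i(v,g):=\max_{\phi\in\mathcal S_i}\sup_{|y|\le C_0}\|\Lambda_{\phi,y}(v,g)\|$$
satisfies, for all $f\in\mathcal G_n$, $v\in\mathcal C$, and $g\in\mathbb R^N$,
$$\Lambda_i(g,g)\le J^7\|\Psi_{i-1}g\|\,\|g\|, \tag{7}$$
$$\|\Psi_ig\|\le J^{19}\Big(\Lambda_i(v,g)+\|\Psi_{i-1}g\|+\|\Psi_{i-1}(f-v)\|\,\|g\|\Big)+J^{-p}\|g\|. \tag{8}$$

*Proof.* See Appendix C.

### B. Staged Gauss–Newton Iteration

Take $p=54m(m+1)$. The tests of stage zero are the components of $\mathcal BY(r)$. Those of stage $i\ge1$ are $\mathcal E_{\phi,y}Y(r)$ with $\phi\in\mathcal S_i$. Sample $|r|\le n^2$ and $|y|\le C_0$ on grids of spacing $n^{-\tau-1}$. Let $|Y|_s$ be the largest absolute real or imaginary part of a sampled test of stage at most $s$.

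Starting from $x_0=0$, compute
$$x_{j+1}\in\arg\min_{x\in\mathcal C}\big|Y-\mathcal Z(x_j)-\mathcal Z'(x_j)(x-x_j)\big|_{s(j)}. \tag{9}$$
Here $s(j)=0$ for $j<m_0:=\lceil2/\gamma\rceil+2$, and $s(j)=\min\{j-m_0+1,m\}$ afterwards.

The tests do not depend on the object. Each step is a linear program with $N+1$ variables and polynomially many constraints. We assume that its coefficients, which come from (1), are evaluated exactly.

### C. Theoretical Analysis

**Theorem 3.** Fix $h$, $k_0$, $\tau$ as above and $\varepsilon>0$. For all large $n$, there is a set $\mathcal G_n\subset\mathcal C$ of relative volume at least $1-e^{-c(\log n)^{9/8}}$ such that every $f\in\mathcal G_n$ has the following properties.

1. For every noise $e$, every sequence generated by (9) satisfies
$$\|x_j-f\|\le2^{j_0-j}+n^\varepsilon t^{-2}\|e\|_2\qquad(j\ge j_0),$$
where $j_0=m_0+m$ is independent of $n$.
2. For every $f'\in\mathcal C$,
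$$\|f-f'\|\le n^\varepsilon t^{-2}\|\mathcal Z(f)-\mathcal Z(f')\|_2. \tag{10}$$

*Proof.* See Appendix D.

Estimate (10) also applies to the type of cost used in [1]. Suppose that $f^*\in\mathcal C$ gives $\frac12\|Y-\mathcal Z(\cdot)\|_2^2+\lambda\,\mathrm{TV}(\cdot)$ a value no larger than $f$ does. Then
$$\|f^*-f\|\le n^\varepsilon t^{-2}\Big(2\|e\|_2+\sqrt{2\lambda\,\mathrm{TV}(f)}\Big).$$

## IV. Comparison with the Linear Model

The first Born model is $\mathcal Z_B(f)=t\hat f(k\theta-k\omega)$. It fails on typical objects, even when the constraint $f\in\mathcal C$ is used.

**Proposition 4.** There is $\delta>0$ such that, for large $n$, all but a fraction $e^{-\delta N}$ of the objects $f\in\mathcal C$ have the following property. Some $f'\in\mathcal C$ differs from $f$ by at least $\delta$ on at least $\delta N$ voxels, and yet $\|\mathcal Z_B(f)-\mathcal Z_B(f')\|_2\le e^{-\delta n}$.

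*Proof.* See Appendix E.

The gain in Theorem 3 is therefore due to multiple scattering. Since $\mathcal Z'(0)=\mathcal Z_B$, the proposition also shows that (10) fails at $f=0$. Some objects must be excluded.

## V. Conclusion

For typical weakly scattering objects, the nonlinear model permits stable reconstruction at any fixed fraction of the wavelength, by an iteration that converges from zero. The result is asymptotic, and we have neither estimated how large $n$ must be nor tested the method numerically. It assumes scalar waves, full aperture, a band of frequencies, and noise below the doubly scattered signal. Typical objects are rough at the voxel scale, so the theorem makes no claim about smooth phantoms. Strong contrast and the vectorial model of [1] remain open.

## VI. Appendix

### A. Kernel Bounds

We have $\mathrm{Op}_M(u,v)(r)=\iint K_M(r',r'')u(r-r')v(r-r'')\,dr'dr''$, where $K_M$ is an inverse Fourier transform of $M$. Hence $\|\mathrm{Op}_M(u,v)\|\le\|K_M\|_{L^1}\|u\|\|v\|$. Integration by parts gives two bounds.

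**(K1)** Suppose that $M$ has fixed compact support in $\xi$, and that $|\partial_\xi^\alpha\partial_\eta^\beta M|\le A(1+|\eta|)^{-2-|\beta|}$ for $|\alpha|+|\beta|\le7$. Then $\|K_M\|_{L^1}\le CA$. To see this, decompose dyadically in $\eta$ and rescale each piece.

**(K2)** Suppose that $M$ has fixed compact support and $|\partial^\alpha M|\le C_\alpha J^{|\alpha|}$. Then $|K_M|\le C_q(1+|(r',r'')|/J)^{-q}$ for all $q$. Its $L^1$ norm is $O(J^6)$ and its first absolute moment is $O(J^7)$.

### B. Proof for Proposition 1

*1) Separating short and long range.* Let $c_*$ be a radial cutoff equal to one near $\overline B_k$, uniformly for the wavenumbers considered. Write $G_k=G^l+G^s$ with $G^l=c_*(D)G_k$. The kernel of $G^s$ is bounded by $C_q|r|^{-1}(1+|r|)^{-q}$ for every $q$. Let $\psi$ be a radial cutoff equal to one near $\operatorname{supp}c_*+\operatorname{supp}c_*$, or let $\psi\equiv1$.

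Define a remainder $\mathsf R$ by
$$\mathcal Z'(x)g=t\hat g(\xi)+t^2k^2S+t^2\mathsf R, \tag{11}$$
where
$$\begin{aligned}
S&=\iint e^{-ik\theta\cdot r+ik\omega\cdot r'}G^s(r-r')\,[g(r)x(r')+x(r)g(r')]\,dr\,dr'\\
&=(2\pi)^{-3}\int\frac{1-c_*(\eta+k\omega)}{|\eta+k\omega|^2-k^2}\,[\hat x(\eta)\hat g(\xi-\eta)+\hat g(\eta)\hat x(\xi-\eta)]\,d\eta .
\end{aligned}$$
We claim that, uniformly in $r$,
$$\Big|\iint b(\theta,\omega)e^{i\xi\cdot r}\,\mathsf R\,d\theta\,d\omega\Big|\le C\|b\|_{\rm nuc}\big(n^2\|\psi g\|+tn^2\|g\|\big). \tag{12}$$
Here $\|b\|_{\rm nuc}$ is the nuclear norm of the kernel $b$ on $L^2(S^2)$, which is at most $C\|b\|_{C^7}$.

The factor $e^{i\xi\cdot r}$ splits into functions of $\theta$ and $\omega$. It therefore suffices to treat a product of two unit $L^2$ densities. They generate incident waves $H,H'$ and total fields $u,u'$, and the tested Jacobian is $t\int guu'$.

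Let $\Omega'$ be a ball of radius $Cn$ containing the $n$-neighborhood of $\Omega$. The Agmon–Hörmander estimates [16] state that $\|H\|_{L^2(\Omega')}\le C\sqrt n$ and that $G_k$ has norm at most $Cn$ on $L^2(\Omega')$. Put $u^l=H+k^2G^l(txu)$, so that $u=u^l+k^2G^s(txu)$. The Neumann series gives, in $L^2(\Omega')$,
$$\|u-H\|_2+\|u^l-H\|_2\le Ctn^{3/2},\qquad \|G^s(txu)\|_2\le Ct\sqrt n .$$
The same bounds hold for $u'$. Consequently,
$$\int guu'=\int g\,u^lu'^l+tk^2\int g\,[HG^s(xH')+H'G^s(xH)]+O(t^2n^2\|g\|).$$

The function $u^lu'^l-HH'$ has its spectrum where $\psi=1$, so its integrals against $g$ and $\psi g$ agree. Its $L^1(\Omega')$ norm is $O(tn^2)$, and it is bounded everywhere by a power of $n$. Outside $\Omega'$, the $L^1$ norm of $\psi g$ is $O(n^{-q}\|g\|)$ for every $q$. This proves (12).

*2) Low-frequency tests.* Take an integer $m'\ge(2+\gamma)/\gamma$. Put $\psi_0\equiv1$ and $\psi_{m'}=\Psi_0$. Choose intermediate radial cutoffs supported in $B_2$ so that $\psi_{i-1}=1$ on a ball containing $\operatorname{supp}\psi_i$ in its interior.

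For each $i\ge1$, there are then a closed interval $I_i\subset I$ of positive length and a cutoff $c_*$ such that, for $k\in I_i$, we have $\operatorname{supp}\psi_i\subset B_{2k}$ and (12) holds with $\psi=\psi_{i-1}$. Let $\mathcal B_iY(r)$ be the average over $k\in I_i$ of
$$\frac{k^2}{(2\pi)^4t}\iint|\xi|\psi_i(\xi)e^{i\xi\cdot r}\,Y\,d\theta\,d\omega .$$
The image of $d\theta\,d\omega$ under $\xi=k(\theta-\omega)$ has density $2\pi/(k^2|\xi|)$ on $B_{2k}$. The first term of (11) therefore gives exactly $\psi_ig$.

The kernel $|\xi|\psi_i(\xi)$ has bounded nuclear norm. Indeed, $\psi_i$ is smooth, and $|\theta-\omega|$ is a constant multiple of
$$\int_{S^2}\int_{-1}^1(1_{\theta\cdot v>s}-1_{\omega\cdot v>s})^2\,ds\,dv,$$
which is an integral of products of bounded functions. Thus (12) applies.

In the first formula for $S$, use the midpoint and the difference $d$ of the two positions. The angular integral produces the kernel
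$$\int\psi_i(\xi)e^{i\xi\cdot X}\operatorname{avg}_P e^{-iP\cdot d}\,d\xi,$$
where $X$ is $r$ minus the midpoint and $P$ runs over its circle in $\xi^\perp$. The $\xi$-derivatives of order $j$ of the average are $O((1+|d|)^j|\xi|^{-j})$. A dyadic decomposition bounds the kernel by $C(1+|d|)^4(1+|X|)^{-3}$. Since the midpoint lies in $\Omega$, integration costs only $\log n$. Hence
$$\|\mathcal B_i\mathcal Z'(x)g-\psi_ig\|\le C\big(t\log n\,\|g\|+tn^2\|\psi_{i-1}g\|\big).$$

Define $\mathcal B$ and $L$ as the tuples of the $\mathcal B_i$ and the $\psi_i$, for $1\le i\le m'$, with weights $n^{(2+\gamma)i/m'}$. Successive weights have ratio at most $n^\gamma$, and $t\le n^{-2-4\gamma}$. This gives (4) and the first part of (6).

*3) Circular tests.* Let $s=|\xi_0|$, and let $\mathbb D\subset\mathbb C^2$ be the ball of radius $(k_*+s)/s$. On $\operatorname{supp}\Theta$ we have $|w|\le2|\xi|/(2k_*+4s_0-|\xi|)$. For small $U$, it follows that $|z\cdot w|\le1-c$ on $\mathbb D$.

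Choose a smooth probability density $\varrho$ supported in a small real disc in $\mathbb D$, centered at a point corresponding to $k=k_*$. Take $c_*$ supported in $B_{k_*+s_0}$, and take $\psi=\Psi_0$. For $\chi\in C_c^\infty(U)$ and fixed $r$, put
$$h_Y(z)=(2\pi)^{-3}t^{-2}\int\chi(\xi)|\xi|^{-2}e^{i\xi\cdot r}Y(\xi,z)\,d\xi .$$

Replacing $1-c_*(\eta+k\omega)$ by $\Theta(\eta)$ in $S$ changes its symbol by a smooth function supported where $|\eta|,|\xi-\eta|<\rho_0$. By (K1), this contributes $O(\|\chi\|_{C^7}\|\Psi_0g\|)$. For $Y=\mathcal Z'(x)g$, equations (2), (11), and (12) give
$$h_Y(z)=\text{constant}+(z\cdot z+\tfrac14)\Phi(z)+\mathrm{err}(z),$$
where
$$\Phi(z)=\mathrm{Sym}_{\chi\Theta/[Q(1+z\cdot w)]}(x,g)(r).$$
For every smooth $\varphi$ supported in the real disc,
$$\Big|\int\varphi\,\mathrm{err}\,dz\Big|\le C\|\varphi\|_{C^7}\|\chi\|_{C^7}\,n^{-\gamma}\|g\|_+. \tag{13}$$
By (K1), $\Phi$ is holomorphic on $\mathbb D$ and bounded there by $C\|\chi\|_{C^7}\|g\|$.

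Let $\mathcal H$ be the Hilbert space of square-integrable holomorphic functions $F$ on $\mathbb D$ with $\int F\varrho=0$. Let $R:\mathcal H\to L^2(\varrho)$ be restriction. Its adjoint $R^*$ annihilates constants. We use the classical continuation estimate
$$\sup_{|z|\le1/2}|F|\le C\|RF\|_2^{\kappa}\|F\|_{\mathcal H}^{1-\kappa}\qquad\text{for some }\kappa>0. \tag{14}$$
To obtain it, use interior derivative bounds to pass from $L^2$ smallness to uniform smallness on a real square. Then apply the two-constants theorem in each variable, followed by a chain of three-balls inequalities.

For $F\in\mathcal H$, expand $[F(z)-F(i/2,0)]/(z\cdot z+\frac14)$ at zero into homogeneous polynomials $F_j(z)$, and set
$$\lambda_v(F)=\sum_jF_j(-iv)/j!\qquad(v\in\mathbb R^2).$$
Cauchy's estimates give $|\lambda_v(F)|\le Ce^{4|v|}\sup_{|z|\le1/2}|F|$.

Now let $F$ be $(z\cdot z+\frac14)\Phi$ minus its $\varrho$-mean. Then the quotient above is $\Phi$, and expanding $(1+z\cdot w)^{-1}$ gives
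$$\lambda_v(F)=\mathrm{Sym}_{\chi\Theta e^{iv\cdot w}/Q}(x,g)(r).$$
With $\delta_n=e^{-(\log n)^{4/5}}$, define
$$E_{\chi,v}Y(r)=\lambda_v\big((R^*R+\delta_n^2)^{-1}R^*h_Y\big).$$

The bias $\delta_n^2(R^*R+\delta_n^2)^{-1}F$ has norm at most $\|F\|_{\mathcal H}$, and its restriction has norm at most $\delta_n\|F\|_{\mathcal H}$. We bound it by (14), and we bound $R^*\mathrm{err}$ by (13). This gives
$$|E_{\chi,v}Y(r)-\lambda_v(F)|\le C\|\chi\|_{C^7}e^{4|v|}\big(\delta_n^\kappa+\delta_n^{-2}n^{-\gamma}\big)\|g\|_+ .$$
For $|v|\le CJ$, the right side is $O(J^{-\infty})\|\chi\|_{C^7}\|g\|_+$.

Finally, write $\phi(\xi,w)=\int\chi_v(\xi)e^{iv\cdot w}dv$ and define
$$\mathcal E_{\phi,y}=\int_{|v|\le J}E_{\chi_v,\,Jy+v}\,dv .$$
The norms $\|\chi_v\|_{C^7}$ decay rapidly in $v$. By (K1), the omitted part of $\Lambda_{\phi,y}(x,g)$ is at most
$$C\|g\|\int_{|v|>J}\|\chi_v\|_{C^7}(J+|v|)^7dv=O(J^{-\infty})\|g\|.$$
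This proves (5). Since $e^{CJ}\delta_n^{-2}=n^{o(1)}$, (6) follows as well. ∎

### C. Proof for Proposition 2

We first cross one sphere of radius $\rho\in[\rho_0,1.9\pi/h]$.

*1) Geometry.* For $w\ne0$, put $b=2|\xi|(w_1\mathsf e_1+w_2\mathsf e_2)/|w|^2$. If $w(\xi,\eta)=w$, then $\eta$ lies in the plane of $\xi$ and $b$, and $|\eta|^2=\eta\cdot(\xi+b)$. So $\eta$ lies on the circle through $0,\xi,b,\xi+b$. Denote its diameter by $\Delta(\xi,w)=|\xi+b|$. Then $|\eta|\le\Delta$, with equality if $\eta-\xi\perp\xi$.

Fix $\eta_0$ with $|\eta_0|=\rho$, and fix $\mathbf d\in\{\pm1\}^3$. The vector $\mathbf d$ will point into $\Omega$, which lets us treat boundary voxels. Choose a circle $\Gamma$ with diameter $[0,\eta_0]$ whose tangent at $\eta_0$ is orthogonal to $\mathbf d$.

Choose $\xi_0\in\Gamma$ with $0<|\xi_0|\le s_0$, and put $\beta=\eta_0-\xi_0$, so that $\beta\perp\xi_0$. By adjusting $|\xi_0|$, we ensure that $2\beta$ is not in the dual lattice $(2\pi/h)\mathbb Z^3$.

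Direct differentiation shows that $D_\eta w$ has rank two at both points $\eta=\xi_0\pm\beta$. Its kernel at $\eta_0$ is the tangent to $\Gamma$. Hence there is $y_0$ with
$$-\nabla_\eta(y_0\cdot w)(\xi_0,\eta_0)=6\mathbf d. \tag{15}$$

Let $\alpha_\pm$ be cutoffs equal to one near $\xi_0\pm\beta$. Let $\Sigma$ be the union of their supports, and put $W=\pm w$ near the respective supports. Make these supports and $U$ so small that, for $\xi\in U$ and $\eta,\eta'\in\Sigma$:

- $Q\ge c$, $\Theta(\eta)=\Theta(\xi-\eta)=1$, and $W$ is a submersion in $\eta$;
- $|\xi-\eta|<\rho^-$ for some fixed $\rho^-<\rho$;
- $|\eta\times(\eta'-\xi)|\ge c$;
- $\Sigma-\Sigma$ contains no nonzero dual lattice point.

On $\Gamma$, we have $|\eta|=\rho$ only at $\eta_0$, and $|\xi_0-\eta|=\rho$ only at $\beta$. Choose a window $\phi$ equal to one near $(\xi_0,w(\xi_0,\eta_0))$, with small support. Its symbol $M$ in (3) is compactly supported. After increasing $\rho^-<\rho$ if necessary, $M\,[1-\alpha_+(\eta)-\alpha_-(\xi-\eta)]$ is supported where $|\eta|,|\xi-\eta|<\rho^-$.

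The substitution $\eta\mapsto\xi-\eta$ preserves $Q$ and reverses $w$. For any window $\phi'=\phi\,\zeta(\Delta)$ with $\zeta$ smooth, we therefore have
$$\Lambda_{\phi',y}(v,g)=T_y(g,v)+T_y(v,g)+\text{rest},$$
where
$$T_y=\mathrm{Op}_{Ae^{iJy\cdot W}},\qquad A=(\alpha_++\alpha_-)\,\phi'(\xi,W)/Q .$$
The second argument of $T_y$, and both arguments of the rest, enter only through frequencies in $B_{\rho^-}$. If the cutoff $\Psi$ equals one on this ball, (K2) gives
$$\|\Lambda_{\phi',y}(g,g)\|\le CJ^6\|\Psi g\|\|g\|, \tag{16}$$
$$\|T_y(g,f)\|\le\|\Lambda_{\phi',y}(v,g)\|+CJ^6\big(\|\Psi g\|+\|\Psi(f-v)\|\|g\|\big)\quad(v\in\mathcal C). \tag{17}$$

Let $\xi(\eta)$ be the orthogonal projection of $\eta$ onto $\mathbb R\xi_0$. Then $\xi(\eta_0)=\xi_0$, and $\Delta=|\eta|$ at $(\xi(\eta),\eta)$. Choose a neighborhood $V$ of $\eta_0$ on which, at these points,
$$\alpha_+=\phi=1,\qquad |\nabla_\eta(y_0\cdot w)+6\mathbf d|<1. \tag{18}$$
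We take one $V$ that works for all eight choices of $\mathbf d$. It does not depend on $\zeta$.

*2) A lower bound in expectation.* Let $f$ be uniform on $\mathcal C$. Let $\nu$ be a probability measure on $\mathbb R^2$ with a smooth compactly supported density that is positive at $y_0$. Regard $T_fu=T_y(u,f)(r)$ as an element of $L^2(dr\,d\nu(y))$, and write $T_f=\sum_af_aT_a$.

The Fourier transform of a centered voxel is $\Pi(\eta)=\prod_{j=1}^3 2\sin(h\eta_j/2)/\eta_j$, which has no zero in $B_{2\pi/h}$. Put $\tilde A=A\,\Pi(\xi-\eta)$. Then
$$\widehat{T_au}(\xi,y)=e^{-ir_a\cdot\xi}\,u_{\xi,y}(r_a),\qquad \hat u_{\xi,y}=\tilde Ae^{iJy\cdot W}\hat u. \tag{19}$$
Since the $f_a$ are independent and centered,
$$\mathbb E\|T_fu\|_2^2=c\iint\sum_a|u_{\xi,y}(r_a)|^2\,d\xi\,d\nu(y).$$

Set $\ell=J^8$. For $o\in\mathbb Z^3$, let $O$ be the set of points within $2\ell$ of $o$ and within $J$ of $\Omega$. Choose $\mathbf d$ to point coordinatewise from $o$ toward the center of $\Omega$. Let $\psi$ be a cutoff supported in $V$, with $\zeta(|\eta|)=1$ on its support. We claim that, for all $u\in L^2$,
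$$(\mathbb E\|T_fu\|_2^2)^{1/2}\ge c\|\psi u\|_{L^2(O)}-CJ^{-1/4}\|u\|_2. \tag{20}$$

Let $\mu(r)=\min\{1,\operatorname{dist}(r,\Omega^c)/J\}$. The spectrum of $|u_{\xi,y}|^2$ lies in $\Sigma-\Sigma$. Choose a Schwartz function $\sigma$ whose transform is one there and zero at all nonzero dual lattice points. Then $|u_{\xi,y}|^2=\sigma*|u_{\xi,y}|^2$. By Poisson summation, the translates of $\sigma$ over the full voxel lattice sum to $h^{-3}$. Since $\mu^2$ is $2/J$-Lipschitz,
$$\sum_a|u_{\xi,y}(r_a)|^2\ge\sum_a\mu(r_a)^2|u_{\xi,y}(r_a)|^2\ge h^{-3}\|\mu u_{\xi,y}\|_2^2-CJ^{-1}\|u\|_2^2 .$$

Let $\mathcal Vu(r,\eta)$ be the isometric short-time Fourier transform with a Gaussian window of width $J^{3/4}$. Multiplication by a $1/J$-Lipschitz function of $r$ commutes with $\mathcal V$ up to an operator of norm $O(J^{-1/4})$.

Extend $\varphi=y\cdot W(\xi,\cdot)$ smoothly with bounded derivatives. Freezing $\tilde A$ and linearizing $\varphi$ at $\eta$ changes the multiplier in (19) at $\eta'$ by at most $C|\eta'-\eta|+CJ|\eta'-\eta|^2$. Plancherel's theorem therefore gives
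$$\mathcal Vu_{\xi,y}(r,\eta)=\tilde Ae^{iJ\varphi}\,\mathcal Vu(r+J\nabla\varphi(\eta),\eta)+O_{L^2}(J^{-1/2}\|u\|_2).$$
Up to an error $CJ^{-1/4}\|u\|_2$, the left side of (20) is thus at least
$$c\Big(\iint\mathfrak a\,|\mathcal Vu|^2\,dr\,d\eta\Big)^{1/2},\qquad
\mathfrak a(r,\eta)=\iint|\tilde A|^2\mu(r-J\nabla\varphi)^2\,d\xi\,d\nu .$$

Suppose that $\operatorname{dist}(r,O)\le J$ and $|\nabla\varphi+6\mathbf d|\le1$. Then $r-J\nabla\varphi$ lies at least $3J$ inside $\Omega$, so $\mu=1$ there. By (18), continuity, and compactness, $\mathfrak a\ge c$ for all such $r$ and all $\eta\in\operatorname{supp}\psi$.

Hence $\mathfrak a\ge c\,\mu'(r)^2|\psi(\eta)|^2$, where $\mu'=(1-\operatorname{dist}(\cdot,O)/J)_+$. Moving $\psi$ and $\mu'$ back through $\mathcal V$, by the same two estimates, proves (20).

*3) Concentration.* We need the following bounds for arbitrary $u,u_a,v_a\in L^2$:
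$$\sum_a\|T_au\|_2^2\le C\|1_\Sigma\hat u\|_2^2,\qquad
\Big\|\sum_aT_au_a\Big\|_2^2\le CJ^{-2}\sum_a\|u_a\|_2^2, \tag{21}$$
$$\Big|\sum_{a,b}\langle T_au_b,T_bv_a\rangle\Big|\le CJ^{-1}\Big(\sum_a\|u_a\|_2^2\Big)^{1/2}\Big(\sum_a\|v_a\|_2^2\Big)^{1/2}. \tag{22}$$
The first follows from (19) and Bessel's inequality on finitely many dual cells.

For the others, put $\mathsf U(\eta,\eta')=\sum_ae^{-ir_a\cdot\eta'}\hat u_a(\eta)$, and define $\mathsf V$ likewise. On a fixed bounded set, $\|\mathsf U\|_2^2\le C\sum_a\|u_a\|_2^2$. Integration in $y$ produces the kernel
$$\mathsf K=\big|\hat\nu\big(J(W_1-W_2)\big)\big|,\qquad W_j=W(\xi,\eta_j),\quad\eta_j\in\Sigma.$$
Since $W$ is a submersion into $\mathbb R^2$, the integral of $\mathsf K$ in either $\eta_j$ is $O(J^{-2})$. Schur's test, applied for each $\xi$ to $\mathsf U(\eta,\xi-\eta)$, gives the second bound in (21).

The left side of (22) is at most
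$$C\iiint\mathsf K\,|\mathsf U(\eta_1,\eta_2-\xi)|\,|\mathsf V(\eta_2,\eta_1-\xi)|\,d\xi\,d\eta_1\,d\eta_2 .$$
The definition of $w$ gives
$$|W_1-W_2|\ge c|W_1\wedge W_2|\ge c\,|\xi\cdot(\eta_1\times(\eta_2-\xi))|.$$
The cross product is bounded away from zero. With $\eta_1$ and $\eta_2-\xi$ fixed, the integral of $\mathsf K$ in $\xi$ is therefore $O(J^{-1})$. The same holds with the indices exchanged. The Cauchy–Schwarz inequality proves (22).

We now use the iterated noncommutative Khintchine inequality [17], [18], in the following form. For independent symmetric $f_a\in[-1,1]$ and $2\le q<\infty$, the expected Schatten $q$-norm of
$$X=\sum_{a,b}(f_af_b-\mathbb Ef_af_b)X_{ab}$$
is at most $C_q$ times the largest Schatten $q$-norm of four block operators. These are the row of all $X_{ab}$, the column of all $X_{ab}$, and the matrices $[X_{ab}]_{a,b}$ and $[X_{ba}]_{a,b}$. This form follows by decoupling the off-diagonal terms and symmetrizing the diagonal ones.

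Let $\vartheta$ be a $1/\ell$-Lipschitz function with values in $[0,1]$, equal to one within $2\ell$ of $o$ and zero beyond $3\ell$. Take $X_{ab}=\vartheta T_a^*T_b\vartheta$. By (21) and (22), all four block operators have operator norm $O(J^{-1})$. By the first bound in (21), their Hilbert–Schmidt norms are at most
$$\sum_a\|T_a\vartheta\|_{\rm HS}^2\le C\ell^3=CJ^{24}.$$
Interpolation with $q=100$ gives $\mathbb E\|X\|_{\rm op}\le CJ^{-0.98+0.48}=CJ^{-1/2}$.

It follows that
$$D(f)=\sup_{\|u\|_2\le1}\Big[(\mathbb E\|T_f\vartheta u\|_2^2)^{1/2}-\|T_f\vartheta u\|_2\Big]$$
has mean at most $CJ^{-1/4}$. By the second bound in (21), it is $C/J$-Lipschitz in the Euclidean norm of $f$.

A $1$-Lipschitz function on the cube exceeds its mean by $s$ with probability at most $e^{-cs^2}$ [19]. Hence $D(f)\le CJ^{-1/4}$ except with probability $e^{-cJ^{3/2}}$. Only $O(n^3)$ centers $o$ have $O\ne\emptyset$, and $J^{3/2}=(\log n)^{9/8}$. The bound therefore holds at all of them with the probability stated in the proposition.

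*4) Crossing the sphere.* Let $\|u\|_*$ be the supremum of the $L^2$ norms of $u$ on balls of radius $\ell$. We have
$$\|(\vartheta(\cdot+r')-\vartheta)u\|_2\le C|r'|\ell^{-1}\|u\|_*.$$
By (K2), commuting $\vartheta$ with $T_f$ or with $\psi(D)$ thus costs at most $CJ^{-1}\|u\|_*$ in $L^2$.

Take $\zeta$ nonincreasing. Since $|\eta|\le\Delta$, the symbol $A$ is supported where $|\eta|\in\operatorname{supp}\zeta$. Let $\tilde\zeta$ be a radial cutoff equal to one there, and put $u=\tilde\zeta g$. Then $T_fu=T_fg$ and $\psi u=\psi g$.

Apply (20) to $\vartheta u$, and use the bound on $D(f)$. At distance greater than $J$ from $\Omega$, we have $|\psi g|\le O(J^{-\infty})\|g\|$. Taking the supremum over $o$ gives
$$\|\psi g\|_*\le CJ^{12}\max_{\mathbf d}\sup_{y\in\operatorname{supp}\nu}\|T_y(g,f)\|+CJ^{-1/4}\|\tilde\zeta g\|_*+O(J^{-\infty})\|g\|. \tag{23}$$

Finitely many neighborhoods $V$ cover the sphere $|\eta|=\rho$. They therefore cover a shell $\rho^-\le|\eta|\le\rho+2\delta$, where $\delta>0$ and $\rho^-<\rho$ is valid for all of them. Put $\rho^+=\rho+\delta$. These radii do not depend on $p$.

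Choose nonincreasing radial cutoffs $\zeta_0,\dots,\zeta_{2q}$ that equal one on $B_{\rho^+}$, are supported in $B_{\rho+2\delta}$, and satisfy $\zeta_{j-1}=1$ on $\operatorname{supp}\zeta_j$. Use all the windows $\phi\,\zeta_j(\Delta)$, and let $E$ be the supremum of the right side of (17) over them and over $y\in\operatorname{supp}\nu$.

Split $\zeta_{j+1}$ into one piece supported in $B_{\rho^-}$ and pieces supported in the sets $V$. Apply (23) to the latter pieces, with $\zeta=\zeta_j$ and $\tilde\zeta=\zeta_{j-1}$. This gives
$$\|\zeta_{j+1}g\|_*\le CJ^{12}E+CJ^{-1/4}\|\zeta_{j-1}g\|_*+O(J^{-\infty})\|g\|.$$
Start from $\|\zeta_0g\|_*\le CJ^{12}\|g\|$ and take $q\ge4(p+13)$. Every cutoff $\Psi'$ supported in $B_{\rho^+}$ then satisfies
$$\|\Psi'g\|\le C\|\zeta_{2q}g\|_*\le CJ^{12}E+J^{-p}\|g\|. \tag{24}$$

*5) Reaching the voxel scale.* The intervals $(\rho^-,\rho^+)$ cover $[\rho_0,1.9\pi/h]$. By compactness, there are radii $\rho_0<\dots<\rho_{m+1}$, independent of $p$, such that $\rho_1<2$, $\rho_m\ge1.8\pi/h$, and each $[\rho_{i-1},\rho_{i+1}]$ lies in one of these intervals.

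Let $\Psi_i$ equal one on $B_{\rho_i}$ and have support in $B_{\rho_{i+1}}$. Let $\mathcal G_n$ be the intersection of the finitely many events used above, and let $C_0$ bound the supports of the measures $\nu$. Then (16) and (24) give (7) and (8).

Finally, $1.8>\sqrt3$, so there is a cutoff $\psi$ supported in $B_{1.8\pi/h}$ whose dual lattice translates sum to one. Fourier inversion gives $g_a=h^3((\psi/\Pi)(D)g)(r_a)$. Hence $\|g\|\le C\|\Psi_mg\|$. ∎

### D. Proof for Theorem 3

Put $K=J^{27m}$, so that $J^{-p}=K^{-2m-2}$. By (6),
$$\bar e:=|e|_m\le n^{o(1)}t^{-2}\|e\|_2.$$
The functions $Lg$ and $\Lambda_{\phi,y}(x,g)$ have derivatives in $(r,y)$ bounded by $Cn^\tau\|g\|$. They are $O(n^{-1}\|g\|)$ for $|r|\ge n^2-1$. Passing from sampled values to suprema therefore costs only a factor of two and an error $Cn^{-1}\|g\|$.

*1) Convergence.* We may assume that $n^\varepsilon t^{-2}\|e\|_2\le2$, since otherwise the claim is trivial. Then $\bar e\le n^{-\varepsilon/2}$.

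Write $g_j=f-x_j$. The residual of (9) at the feasible point $f$ is
$$R_j=e+\int_0^1[\mathcal Z'(x_j+\lambda g_j)-\mathcal Z'(x_j)]g_j\,d\lambda .$$
Optimality of $x_{j+1}$ and the triangle inequality give
$$|\mathcal Z'(x_j)g_{j+1}|_{s(j)}\le2|R_j|_{s(j)}. \tag{25}$$

At stage zero, (4), (25), and $\|g_j\|,\|g_{j+1}\|\le2$ imply
$$\|Lg_{j+1}\|\le Cn^{-\gamma}(1+\|Lg_j\|)+C\bar e.$$
Initially $\|Lg_0\|\le Cn^{2+\gamma}$. After $m_0$ steps, therefore, $\|\Psi_0g_j\|+\|Lg_j\|\le J^{-p}$.

Consider a step of stage $s\ge1$, and put $\sigma=\|\Psi_{s-1}g_j\|$. Then $\|\Psi_ig_j\|\le C\sigma$ for all $i<s$. By (5), a circular test of $R_j-e$ equals $\frac12\Lambda_{\phi,y}(g_j,g_j)$ up to $O(J^{-\infty})\|g_j\|_+$. Thus (4) and (7) give
$$|R_j|_s\le CJ^7(\sigma+J^{-p})\|g_j\|_++\bar e.$$

By (25), (4), and (5), the quantities $\|Lg_{j+1}\|$ and $\Lambda_i(x_j,g_{j+1})$, $i\le s$, are at most $C|R_j|_s+J^{-p}\|g_{j+1}\|_+$. Apply (8) with $v=x_j$ for $i=1,\dots,s$. Since $19m+7<27m$, we obtain
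$$\|\Psi_sg_{j+1}\|+\|Lg_{j+1}\|\le K\Big[(\sigma+J^{-p})\big(\|g_j\|_++\|g_{j+1}\|_+\big)+\bar e\Big]. \tag{26}$$
For $s=m$, the same bound holds for $\|g_{j+1}\|_+$, because $\|g\|\le C\|\Psi_mg\|$.

Suppose that $\sigma+\|Lg_j\|\le K^{2s-2}J^{-p}$, as holds for $s=1$. Then $\|g_j\|_+\le3$ and $K(\sigma+J^{-p})\le2K^{-3}$. Absorbing $\|Lg_{j+1}\|$ from the right side of (26) bounds its left side by $K^{2s}J^{-p}$. Induction on $s$ yields $\|g_{j_0}\|_+\le K^{-2}$.

For $j\ge j_0$, as long as $\|g_j\|_+\le K^{-2}$, we have $\sigma\le CK^{-2}$. Then (26) gives
$$\|g_{j+1}\|_+\le\tfrac12\|g_j\|_++2K\bar e,$$
which preserves the bound $K^{-2}$. Hence $\|g_j\|\le2^{j_0-j}+4K\bar e$. This proves the first claim.

*2) Stability.* Put $g=f-f'$, $v=(f+f')/2$, and
$$e=\mathcal Z(f)-\mathcal Z(f')=\int_0^1\mathcal Z'(f'+\lambda g)g\,d\lambda.$$
Proposition 1 gives $\|Lg\|+\Lambda_i(v,g)\le C\bar e+J^{-p}\|g\|_+$ for every $i$. Since $f-v=g/2$ and $\|g\|\le2$, the product term in (8) is at most $\|\Psi_{i-1}g\|$.

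Iterating (8) gives $\|g\|_+\le K(\bar e+J^{-p}\|g\|_+)$. Therefore $\|g\|\le2K\bar e$, which proves (10). ∎

### E. Proof for Proposition 4

Let $d=\lceil\alpha n\rceil$ for a small $\alpha>0$. To each row of voxels parallel to the first axis, associate the polynomial $q(z)$ of degree less than $n$ whose coefficients are its values. Let $E\subset\mathbb R^N$ be the subspace on which every such polynomial has the form $(1-z)^{n-d}q_1(z)$. Its dimension is $dn^2\ge\alpha N$.

Fix $\sigma\in(\sin h,1)$, and let $g\in E$ with $\|g\|\le2$. On the arc of the unit circle where $|1-z|\ge2\sigma$, we have $|q_1|\le2n(2\sigma)^{d-n}$. By the Remez inequality, the maximum of $|q_1|$ on the circle is at most $C^d$ times its maximum on this arc, with $C$ depending only on $\sigma$.

For $|\xi|\le2$, the point $z=e^{-ih\xi_1}$ satisfies $|1-z|\le2\sin h$. Summing over the rows gives
$$|\hat g(\xi)|\le2h^3n^3C^d(\sin h/\sigma)^{n-d}\le e^{-cn},$$
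provided that $\alpha$ is small enough.

Let $f'$ be a vertex of the polytope $(f+E)\cap\mathcal C$. At least $\alpha N$ of its coordinates equal $\pm1$. By Hoeffding's inequality, outside a fraction $e^{-cN}$ of $\mathcal C$, at most $\alpha N/2$ coordinates of $f$ have modulus above $1-\alpha/4$. So $f$ and $f'$ differ by at least $\alpha/4$ on at least $\alpha N/2$ voxels. ∎
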